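\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{enumitem}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\hmean}{hm}
\DeclareMathOperator{\clip}{clip}
\newcommand{\E}{\mathbf{E}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Slope Annealing Is Second-Order Rounding:\\ A Guarantee for PARQ on Nonconvex Losses}
\author{Claude}
\date{Autonomous unpublished manuscript}

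\begin{document}
\maketitle

\begin{abstract}
PARQ trains quantized models by gradually steepening a piecewise-affine soft quantizer. We show that this annealing adds an implicit \emph{concave} penalty to the loss, and use this fact to analyze the method on smooth \emph{nonconvex} losses. On any fixed grid, with a small isotropic gradient perturbation and a preset schedule of polynomial length, the last iterate is exactly quantized with high probability. Its loss exceeds that of the full-precision starting point by at most $\frac{\delta^2}{4}\sum_{k}\bar\nu_k+\epsilon$. Here $\delta$ is the grid spacing, and $\bar\nu_k$ is the largest harmonic mean of the eigenvalues of a positive definite $k\times k$ principal submatrix of the Hessian along the trajectory. This is twice a bound that Optimal Brain Quantization obtains for quadratics by inverting Hessians, although PARQ uses only gradients. For quadratics, the bound is within a factor $O(\log d)$ of the best possible one for every $d\times d$ Hessian. No method that sees gradients only at quantized points, such as the straight-through estimator, admits such a guarantee.
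\end{abstract}

\section{Introduction}

Storing the weights of a neural network in a few bits makes it much cheaper to deploy, provided that the loss survives the rounding. Rounding $d$ weights independently to a grid of spacing $\delta$ costs on the order of $\delta^2$ times the trace of the Hessian. Good quantization methods do far better, because they let the errors of different weights cancel.

For post-training quantization (PTQ) of a single layer, this cancellation is well understood. Optimal Brain Quantization (OBQ) and GPTQ \citep{obq,gptq} round one weight at a time and correct the remaining weights using an inverse Hessian. Their error on a quadratic objective has sharp bounds, at least when no weight is clipped \citep{quip,babai}. Quantization-aware training (QAT) works on the true loss, and it is the usual choice at the lowest bit-widths. Most QAT methods use the straight-through estimator (STE), which evaluates gradients at the rounded weights \citep{ste,bc}. Much less is known about the models that these methods return.

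\citet{parq} proposed to base QAT on convex piecewise-affine regularization (PAR). They proved that an aggregate proximal method, AProx, minimizes a PAR-regularized convex loss at its last iterate. The method in their experiments, PARQ, replaces the proximal map of AProx with a soft quantizer whose slope is driven to infinity by a separate schedule. Their theorem does not cover this schedule or nonconvex losses, and it does not bound the loss of a fully quantized model.

In this paper we prove such a bound for PARQ with a fixed grid. The slope schedule turns out to be essential: it makes a plain gradient method cancel rounding errors as a second-order method would.

\subsection{The slope schedule of PARQ}

Let $\cQ=\{q_0<\cdots<q_m\}$ with $m\ge1$ be the set of quantization values. We write $\delta$ and $\delta_{\min}$ for its largest and smallest gaps, $c_j=(q_{j-1}+q_j)/2$ for its midpoints, and $\cW=[q_0,q_m]^d$. The soft quantizer of slope $\rho\ge1$ acts on each coordinate by
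\begin{equation}\label{eq:map}
P_\rho(u)=\min\bigl\{\max\{c_j+\rho(u-c_j),\,q_{j-1}\},\,q_j\bigr\}
\qquad\text{for } u\in[q_{j-1},q_j],
\end{equation}
and sends points outside $[q_0,q_m]$ to the nearer endpoint. Its graph has a slanted segment through each midpoint and is flat elsewhere. Given a stochastic gradient $g^t$ of the loss $f(w)=\E_z[f(w,z)]$ at $w^t$, PARQ updates
\begin{equation}\label{eq:parq}
u^{t+1}=u^t-\eta_t g^t,\qquad w^{t+1}=P_{\rho_{t+1}}(u^{t+1}).
\end{equation}
Slope $\rho=1$ gives full-precision training on $\cW$, and $\rho=\infty$ gives STE.

Minimizing a convex regularized objective cannot by itself explain why \eqref{eq:parq} ends at a good quantized point. For example, if $f(w)=\|w\|^2/2$ and $\cQ=\{\pm1\}$, then the minimizer under any symmetric convex regularizer is $0$, and none of its coordinates is quantized. We therefore study the effect of \emph{changing} the slope.

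\subsection{Outline and contributions}

In Section~\ref{sec:concave}, we show that \eqref{eq:parq} is a descent method for the loss plus a piecewise concave penalty, and we introduce the curvature profile of a Hessian. In Section~\ref{sec:alg}, we give the schedule and state the main theorem. In Section~\ref{sec:cons}, we specialize the theorem to several classes of losses and give lower bounds. The proofs are in the appendices.

The closest work on PAR is by \citet{maxiao}, who bound the number of unquantized weights at a critical point by the sample size. \citet{dockhorn} analyze a general family of proximal quantizers through dual averaging. For STE, \citet{li2017} bound the error of averaged latent weights on convex losses. \citet{eamaz} bounds the time-averaged loss of the deployed weights for last-layer training and for wide networks. \citet{limacui} show that STE returns to a flat basin that is wider than the rounding error. \citet{quasar} bound the loss of a random QAT iterate in terms of the reconstruction error of the quantizer. To our knowledge, none of the existing analyses shows that QAT on a general nonconvex loss achieves the error cancellation of second-order PTQ. Our contributions are the following.
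\begin{itemize}\itemsep 0pt
\item We identify the implicit objective of PARQ. It is $f+\kappa_tR$, where $R$ vanishes exactly on the grid and $\kappa_t$ is the decrease of the inverse slope divided by the step size.
\item We prove that the \emph{last iterate is exactly quantized} after polynomially many steps, with a second-order bound on its loss. The loss may be nonconvex, the grid may have as few as two levels, and the schedule does not depend on the structure of the Hessian.
\item We show that on quadratics the bound is optimal up to a logarithmic factor for every Hessian. We also give losses on which PARQ incurs $O(1)$, while STE and Hessian-based PTQ incur $\Omega(\sqrt d)$.
\end{itemize}

Several ingredients have a long history. Explicit concave penalties for integrality go back to \citet{ragha}, and increasing the nonconvexity gradually is the idea of \citet{gnc}; see \citet{adaround} for a use in quantization. Rounding by moving in cheap directions and fixing coordinates at the boundary is the partial coloring method of discrepancy theory \citep{beckfiala,lovettmeka,pesenti}, which \citet{discquant} applied to networks. Those algorithms compute the cheap directions and fix coordinates explicitly. Our point is that \eqref{eq:parq} accomplishes both on its own. The proof adapts the localization and coupling arguments of \citet{saddle} and uses the duality of \citet{toland}.

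\section{Implicit concave regularization}\label{sec:concave}

Throughout, $\|\cdot\|$ is the Euclidean or the operator norm, and we make the following assumption.

\begin{assumption}\label{ass}
The loss $f$ is twice differentiable on a neighborhood of $\cW$. On $\cW$, we have $\|\nabla^2f\|\le L$, the Hessian is $M$-Lipschitz, and the stochastic gradients are unbiased with $\E_z\|\nabla f(w,z)\|^2\le G^2$.
\end{assumption}

\subsection{A descent inequality}

On $\cW$, define $R(w)=\sum_{i=1}^dR(w_i)$, where
\[
R(w_i)=\tfrac12(w_i-q_{j-1})(q_j-w_i)\qquad\text{for } w_i\in[q_{j-1},q_j].
\]
A quantized coordinate contributes $0$ to $R$, and any other coordinate contributes at most $\delta^2/8$. We write $F_\kappa=f+\kappa R$.

\begin{lemma}[Implicit objective of PARQ]\label{lem:descent}
Consider a step of \eqref{eq:parq} with $w^t=P_{\rho_t}(u^t)$, $\rho_{t+1}\ge\rho_t\ge1$ and $0<\alpha_t:=\eta_t\rho_{t+1}\le1/L$. Let
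\begin{equation}\label{eq:kappa}
\kappa_t=\frac{\rho_t^{-1}-\rho_{t+1}^{-1}}{\eta_t}.
\end{equation}
Then for any vector $g^t$,
\[
F_{\kappa_t}(w^{t+1})\le F_{\kappa_t}(w^t)-\frac{1}{4\alpha_t}\|w^{t+1}-w^t\|^2+\alpha_t\|g^t-\nabla f(w^t)\|^2 .
\]
\end{lemma}

A constant slope, however large, has $\kappa_t=0$. The penalty comes entirely from annealing.

\subsection{The curvature profile}

Raising $\kappa$ by a small amount $\Delta\kappa$ raises $F_\kappa$ by at most $\Delta\kappa\,\delta^2/8$ for each unquantized weight. The total cost of annealing therefore depends on how many weights can remain unquantized at each value of $\kappa$. The following quantities control this number.

For a symmetric $k\times k$ matrix $S$, let
\[
\hmean(S)=\begin{cases}k/\tr(S^{-1})&\text{if } S\succ0,\\ 0&\text{otherwise.}\end{cases}
\]
In the first case this is the harmonic mean of the eigenvalues. The \emph{curvature profile} of a symmetric $d\times d$ matrix $H$ is
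\begin{equation}\label{eq:profile}
\nu_k(H)=\max_{|A|=k}\hmean(H_A),\qquad k=1,\dots,d,
\end{equation}
where $H_A$ is the principal submatrix indexed by $A$. Thus $\nu_k$ is small when any $k$ weights can nearly compensate for one another. Negative curvature is harmless, since a submatrix with a nonpositive eigenvalue contributes zero.

\begin{lemma}\label{lem:mono}
For every symmetric $H$, we have $\max_i(H_{ii})_+=\nu_1(H)\ge\nu_2(H)\ge\cdots\ge\nu_d(H)$.
\end{lemma}

\section{The Annealed PARQ Algorithm}\label{sec:alg}

Lemma~\ref{lem:descent} suggests scheduling $\kappa_t$ and letting it determine the slope and the step size. We increase it geometrically from nearly $0$ to $2L$ and then hold it there. For an integer accuracy parameter $p$, set
\begin{equation}\label{eq:params}
N=p^{24},\quad \sigma=N^{-4},\quad \theta=N\sigma^2,\quad J=p^3/\theta,\quad T=JN,\quad
\bar\kappa_j=L\min\{p^{-3}(1+4\theta)^j,\,2\}.
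\end{equation}
Algorithm~\ref{alg} runs $J$ epochs of $N$ steps. It is the iteration \eqref{eq:parq} with $\alpha_t=1/L$, and with $\kappa_t=\bar\kappa_j$ during epoch $j$. The exponents in \eqref{eq:params} were chosen to keep the proof short and are far too large for practical use.

\begin{algorithm}[t]
\caption{PARQ with a fixed grid and perturbed gradients}\label{alg}
\begin{algorithmic}
\STATE \textbf{input:} $w^0\in\cW$, grid $\cQ$, smoothness $L$, accuracy parameter $p$
\STATE \textbf{initialize:} $u^0=w^0$, $\rho_0=1$
\FOR{$t=0,1,\dots,T-1$}
\STATE $\rho_{t+1}=(1+\bar\kappa_{\lfloor t/N\rfloor}/L)\,\rho_t$ \ and \ $\eta_t=1/(L\rho_{t+1})$
\STATE draw $\zeta^t$ uniformly from the sphere of radius $L\delta\sigma\sqrt d$ in $\R^d$
\STATE $g^t=\zeta^t+{}$average of $\nabla f(w^t,z)$ over $p^4T/\sigma^4$ fresh samples $z$
\STATE $u^{t+1}=u^t-\eta_tg^t$
\STATE $w^{t+1}=P_{\rho_{t+1}}(u^{t+1})$
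\ENDFOR
\STATE \textbf{output:} $w^T$
\end{algorithmic}
\end{algorithm}

\subsection{PARQ versus OBQ}

To see what bound to aim for, consider $f(w)=\frac12(w-w^0)^\top H(w-w^0)$ with $H\succ0$ on the unbounded grid $\delta\mathbf{Z}$. Let $A$ be the set of weights not yet rounded. Rounding $i\in A$ and re-optimizing the rest of $A$ raises the loss by at most $\delta^2/(8(H_A^{-1})_{ii})$. OBQ picks the cheapest weight \citep{obq}. Since the largest diagonal entry of $H_A^{-1}$ is at least the average one, the step costs at most $\delta^2\hmean(H_A)/8$. Summing over the steps gives
\begin{equation}\label{eq:obq}
f(w_{\rm OBQ})\le\frac{\delta^2}{8}\sum_{k=1}^d\nu_k(H).
\end{equation}
This argument needs a constant Hessian, the inverses of its submatrices, and a grid that never clips. Algorithm~\ref{alg} needs none of these.

\subsection{Convergence Analysis}

\begin{theorem}[Last-iterate guarantee for nonconvex losses]\label{thm:main}
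There is an absolute constant $p_0$ with the following property. Suppose Assumption~\ref{ass} holds, let $w^0\in\cW$, and run Algorithm~\ref{alg} with
\[
p\ge\max\Bigl\{p_0,\ d,\ \frac{G}{L\delta},\ \frac{M\delta}{L},\ \frac{\delta}{\delta_{\min}}\Bigr\}.
\]
Put $\epsilon=L\delta^2/p$ and $\bar\nu_k=\max_{t\le T}\nu_k(\nabla^2f(w^t))$. With probability at least $1-1/p$, both of the following hold.
\begin{enumerate}[label=(\alph*),nosep]
\item The last iterate is exactly quantized: $w^T\in\cQ^d$.
\item For every $t\le T$, and in particular for $t=T$,
\[
f(w^t)\le f(w^0)+\frac{\delta^2}{4}\sum_{k=1}^d\bar\nu_k+\epsilon .
\]
\end{enumerate}
\end{theorem}

The starting point is arbitrary. If it minimizes $f$ on $\cW$, then the theorem also compares $w^T$ with the best point of $\cQ^d$. The Hessian enters the main term only at points that the algorithm visits. The numbers of steps and samples are polynomial in $p$, and we assume exact arithmetic.

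The proof is in Appendix~\ref{app:main}. The main obstacle is that \eqref{eq:parq} is a lazy method. A weight on a flat segment keeps accumulating gradients and may come back, so the set of moving weights can change at every step. Standard saddle-escape results do not apply to such dynamics. We avoid any claim about stationarity and argue in three steps.
\begin{itemize}\itemsep 0pt
\item Annealing expands the latent variable relative to the slanted segments. A weight that is deep enough in a flat segment is therefore frozen forever. Let $A$ be the set of all other weights, whether or not they are currently moving.
\item If $H_A$ has a tiny or negative eigenvalue, then with constant probability an epoch freezes a weight or lowers $F_\kappa$ substantially. Otherwise, a smooth dual energy shows that the perturbation changes $F_\kappa$ at a rate of at most a positive multiple of $|A|-\kappa\tr(H_A^{-1})$. This is negative exactly when $\kappa>\hmean(H_A)$. Both arguments allow any pattern of clipping.
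\item The growth rate of $\kappa$ is matched to the variance of the perturbation, so that this gain pays for raising $\kappa$ whenever $\kappa\ge2\bar\nu_{|A|}$. The algorithm never has to know when that happens.
\end{itemize}

\section{Consequences and lower bounds}\label{sec:cons}

The results of this section are proved in Appendix~\ref{app:cons}.

\subsection{Losses with few sharp directions}

\begin{corollary}\label{cor}
On the event of Theorem~\ref{thm:main}, the following hold. Each hypothesis is needed only along the trajectory.
\begin{enumerate}[label=(\alph*)]\itemsep 0pt
\item If $\nabla^2_{ii}f\le D_i$ with $D_i>0$, then $f(w^T)\le f(w^0)+\frac{\delta^2}{2}\sum_iD_i+\epsilon$.
\item If $\nabla^2f$ has at most $r$ positive eigenvalues and diagonal entries at most $D\ge0$, then $f(w^T)\le f(w^0)+\frac{\delta^2}{4}rD+\epsilon$.
\item Suppose the $j$-th largest eigenvalue of $\nabla^2f$ is at most $h_j\ge0$, and $\nabla^2f$ has an orthonormal eigenbasis with entries at most $\sqrt{\mu/d}$ in magnitude. Then
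\[
f(w^T)\le f(w^0)+\frac{2\mu\delta^2}{d}\sum_{j=1}^d j\,h_j+\epsilon .
\]
\item Let $f(w)=\frac12\|\hat y(w)-y\|^2$ for a model $\hat y$ with $n$ outputs. Suppose $\|\partial_i\hat y\|^2\le D$ for all $i$, and $\|\sum_jv_j\nabla^2\hat y_j\|\le\beta\|v\|$ for all $v\in\R^n$. Then
\[
f(w^T)\le2f(w^0)+nD\delta^2+\tfrac12\beta^2d^2\delta^4+2\epsilon .
\]
\end{enumerate}
\end{corollary}

Part (a) shows that the guarantee is always within a factor of $4$ of the bound $\frac{\delta^2}{8}\sum_iD_i$ for independent stochastic rounding. Part (b) has no dependence on $d$. The hypothesis of (c) is the incoherence condition of \citet{quip}, but here the eigenvectors may rotate during training. For $h_j=j^{-a}$ with $1<a<2$, it gives an error of $O(\mu\delta^2d^{1-a})$, whereas the trace bound stays of order $\delta^2$. In (d), the $\delta^2$ term counts outputs and not parameters.

\subsection{Lower bounds}

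The first lower bound applies to all algorithms. It is the volume argument behind the determinant bound of \citet{lsv}.

\begin{proposition}\label{prop:lower}
Let $\cQ$ be equally spaced. For every symmetric matrix $H$ there are a quadratic $f$ with Hessian $H$ and a minimizer $w^0$ of $f$ on $\cW$ such that
\[
\min_{w\in\cQ^d}f(w)-f(w^0)\ \ge\ \frac{\delta^2}{4\pi e}\max_k k\,\nu_k(H)\ \ge\ \frac{\delta^2}{4\pi e(1+\ln d)}\sum_{k=1}^d\nu_k(H).
\]
\end{proposition}

One schedule is therefore within a factor $\pi e(1+\ln d)$ of the best worst-case bound for all Hessians at once, up to the additive $\epsilon$. Moreover, a loss $\frac D2\sum_{i\le r}(w_i-c_1)^2$ is at least $\delta^2rD/8$ on the grid. So the constants in Theorem~\ref{thm:main} and Corollary~\ref{cor}(b) cannot be improved by more than a factor of $2$.

The second lower bound shows that evaluating gradients between the grid points is necessary. It is a quantitative form of an observation of \citet{proxquant}, that STE cannot distinguish losses whose gradients agree on the grid.

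\begin{proposition}\label{prop:ste}
Let $\cQ=\{\pm1\}$ and let $d$ be even. There is a family of nonnegative losses with $f(0)=0$, satisfying Assumption~\ref{ass} with common constants polynomial in $d$, for which the following hold when $w^0=0$.
\begin{enumerate}[label=(\alph*),nosep]
\item For a suitable $p=O(d)$ and every loss in the family, Algorithm~\ref{alg} returns a point of $\cQ^d$ with loss at most $4$, with probability at least $1-1/p$.
\item Consider any randomized method that outputs a point of $\cQ^d$ and accesses the loss only through gradients and Hessians at points of $\cQ^d\cup\{w^0\}$. On some loss in the family, its expected loss is at least $\sqrt{d/3}$.
\end{enumerate}
\end{proposition}

Part (b) covers STE on this grid with any step sizes, momentum, added noise and running time. It also covers any rounding method based on the quadratic model of $f$ at $w^0$.

\section{Conclusion}

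Annealing the slope of PARQ adds a concave penalty to the loss, with a strength set by the ratio \eqref{eq:kappa} of two schedules. When this ratio increases slowly, perturbed PARQ ends at an exactly quantized point of any smooth loss, with an error bound of the kind known for second-order rounding of quadratics.

Our analysis has three limitations. The grid is fixed, whereas \citet{parq} re-estimate it during training. The gradients carry an added perturbation that dominates the sampling noise. Finally, the running time is a polynomial of very high degree, so the theorem does not certify the short schedules used in practice.

\appendix

\section{Convergence analysis}\label{app:main}

\subsection{Proofs of Lemmas~\ref{lem:descent} and~\ref{lem:mono}}

\begin{proof}[Proof of Lemma~\ref{lem:descent}]
The function $\Psi(w)=R(w)+\frac12\|w\|^2$ is a convex PAR, with slope $c_j$ on $[q_{j-1},q_j]$ in each coordinate. For $s\in(0,1]$ let
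\[
\Psi_s=\Psi-sR=(1-s)\Psi+\tfrac s2\|\cdot\|^2 .
\]
This function is $s$-strongly convex on $\cW$, and its derivative on $(q_{j-1},q_j)$ is $c_j+s(w-c_j)$. Comparing with \eqref{eq:map} gives
\[
P_{1/s}(u)=\argmin_{w\in\cW}\{\Psi_s(w)-\ip uw\}.
\]
Write $s=\rho_t^{-1}$, $s'=\rho_{t+1}^{-1}$ and $\Delta=w^{t+1}-w^t$. Strong convexity at the two minimizers gives
\begin{align*}
\Psi_s(w^{t+1})-\Psi_s(w^t)-\ip{u^t}{\Delta}&\ge\tfrac s2\|\Delta\|^2,\\
\Psi_{s'}(w^t)-\Psi_{s'}(w^{t+1})+\ip{u^{t+1}}{\Delta}&\ge\tfrac{s'}2\|\Delta\|^2 .
\end{align*}
We add these and use $\Psi_{s'}-\Psi_s=\eta_t\kappa_tR$ and $s\ge s'$ to obtain
\[
\ip{g^t}{\Delta}+\kappa_t\bigl(R(w^{t+1})-R(w^t)\bigr)\le-\|\Delta\|^2/\alpha_t .
\]
Smoothness gives $f(w^{t+1})-f(w^t)\le\ip{\nabla f(w^t)}{\Delta}+\|\Delta\|^2/(2\alpha_t)$. The lemma follows by adding the last two inequalities and applying
$\ip{\nabla f(w^t)-g^t}{\Delta}\le\|\Delta\|^2/(4\alpha_t)+\alpha_t\|g^t-\nabla f(w^t)\|^2$.
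\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:mono}]
The formula for $\nu_1$ is immediate. Let $H_A\succ0$ with $|A|=k\ge2$, and let $i$ index the largest diagonal entry of $H_A^{-1}$. By the Schur complement formula, $(H_{A\setminus i})^{-1}\preceq(H_A^{-1})_{A\setminus i}$. Hence $\tr\bigl((H_{A\setminus i})^{-1}\bigr)\le\frac{k-1}{k}\tr(H_A^{-1})$, that is, $\hmean(H_{A\setminus i})\ge\hmean(H_A)$.
\end{proof}

\subsection{Rescaled dynamics and frozen weights}

Dividing the weights by $\delta$ and the loss by $L\delta^2$, we may assume $\delta=L=1$. Then
\[
d,\ G,\ M,\ 1/\delta_{\min}\le p,\qquad \sigma=p^{-96},\qquad p^{-3}\le\bar\kappa_j\le2 .
\]
Put $\ell=p^4$, so that $(1+p^{-3})^\ell\ge e^{p/2}$ and $(1+p^{-3}/2)^\ell\ge e^{p/4}$. Numerical inequalities involving only $p$ are asserted for $p\ge p_0$. In particular, $e^{p/4}$ exceeds every fixed power of $p$ that appears below.

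\paragraph{Sampling error.}
Write $g^t=\nabla f(w^t)+\zeta^t+e^t$. We analyze the process in which $e^t$ is replaced by $0$ whenever $\|e^t\|>\sigma^2$. By Chebyshev's inequality and a union bound over the $T$ steps, it agrees with Algorithm~\ref{alg} except with probability $p^{-2}$. For this process, $\|g^t-\nabla f(w^t)\|^2\le4p\sigma^2$ and $\|g^t\|\le2p$. Lemma~\ref{lem:descent} becomes
\begin{equation}\label{eq:desc}
F_{\kappa_t}(w^{t+1})\le F_{\kappa_t}(w^t)-\tfrac14\|w^{t+1}-w^t\|^2+4p\sigma^2 .
\end{equation}
We also use standard facts about the uniform distribution on the sphere. For every $a\in\R^d$,
\begin{equation}\label{eq:sphere}
\E\ip a{\zeta^t}^2=\sigma^2\|a\|^2,\qquad
\E\ip a{\zeta^t}^4\le3\sigma^4\|a\|^4,\qquad
\E\exp\ip a{\zeta^t}\le\exp(\sigma^2\|a\|^2/2).
\end{equation}

\paragraph{Reduction to one cell.}
After epoch $0$ we have $\rho_N^{-1}\le e^{-p/2}$ and $\sum_{t\ge N}\eta_t\le p^3e^{-p/2}$. From then on, each latent coordinate moves by at most $2p^4e^{-p/2}$ in total, and each slanted segment has width at most $e^{-p/2}$.

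Let $\bar c_i$ be a midpoint nearest to $u_i^N$, and let $\delta_i\le1$ be the length of its grid interval. Every other midpoint is at distance at least $1/(2p)$ from $u^N_i$, so $u_i^t$ never reaches another slanted segment. For $t\ge N$, define $x^t=\rho_t(u^t-\bar c)$. The algorithm then reads
\begin{equation}\label{eq:x}
x^{t+1}=(1+\kappa_t)x^t-g^t,\qquad w^t=\bar c+\clip(x^t),
\end{equation}
where $\clip$ is the projection onto $\prod_i[-\delta_i/2,\delta_i/2]$. We translate the coordinates so that $\bar c=0$. On this cell, $R(w)$ equals a constant minus $\frac12\|w\|^2$.

\paragraph{Frozen weights.}
For $t\ge N$, let
\[
A_t=\{i:\ |x_i^t|<2p^4\},
\]
and call the other coordinates \emph{frozen}. If $i\notin A_t$, then $\kappa_t|x_i^t|\ge2p\ge|g_i^t|$. By \eqref{eq:x}, $x_i^{t+1}$ has the same sign as $x_i^t$ and at least its magnitude. Hence the sets $A_t$ are nonincreasing, and a frozen weight keeps one grid value forever. In particular, $R(w^t)\le|A_t|/8$.

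\subsection{Progress in one epoch}

Fix an epoch $j\ge1$, condition on the past, and relabel its times as $0,\dots,N$. Write $\kappa=\bar\kappa_j$, $A=A_0$, $k=|A|$ and $H=(\nabla^2f(w^0))_A$. Define the potential and its truncated increment by
\[
\Phi_t=F_\kappa(w^t)+\sigma|A_t|,\qquad Y=\max\{\Phi_N-\Phi_0,\ -p^2\theta/8\}.
\]
By \eqref{eq:desc}, $Y\le4p\theta$ always. If $k=0$, then $Y=0$. Let $\psi(\kappa,\nu)=(2-\kappa/\nu)_+$, with $\psi(\kappa,0)=0$.

\begin{lemma}\label{lem:epoch}
If $k\ge1$, then
\[
\E[Y]\le B+p^{-3}\theta,\qquad\text{where}\quad B=\frac{\theta\kappa k}{2}\bigl(\psi(\kappa,\hmean(H))-1\bigr).
\]
\end{lemma}

\begin{proof}
Note that $|B|\le p\theta$. Call the epoch \emph{calm} if
\[
A_N=A\qquad\text{and}\qquad\sum_{t<N}\|w^{t+1}-w^t\|^2\le p^2\theta .
\]
If it is not calm, then \eqref{eq:desc} and $\sigma\ge p^2\theta/4$ give $\Phi_N-\Phi_0\le4p\theta-p^2\theta/4$. Therefore
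\begin{equation}\label{eq:notcalm}
Y=-p^2\theta/8\le B\qquad\text{if the epoch is not calm.}
\end{equation}

The weights outside $A$ are constant, so from now on we restrict all vectors to the coordinates in $A$. Let $\hat f$ be the second-order Taylor polynomial of $f$ at $w^0$ in these coordinates. Its Hessian is $H$, and $\|H\|\le1$. In a calm epoch, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:local}
\|w^t-w^0\|\le pN\sigma=p^{25}\sigma\qquad(t\le N).
\end{equation}
Since $M\le p$ and $\|e^t\|\le\sigma^2$, it follows that in a calm epoch $|f(w^t)-\hat f(w^t)|\le\sigma^2$ and
\begin{equation}\label{eq:model}
x^{t+1}=(1+\kappa)x^t-\nabla\hat f(w^t)-\zeta^t-r^t,\qquad\|r^t\|\le\tau:=p^{-45}\sigma .
\end{equation}
Let $h$ be the smallest eigenvalue of $H$.

\paragraph{Case 1: $h\le1/(2\ell)$.}
We show that the epoch fails to be calm with probability at least $3/32$. This suffices, because \eqref{eq:notcalm} then gives $\E[Y]\le4p\theta-\frac{3}{256}p^2\theta\le-p\theta\le B$.

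Let $v$ be a unit eigenvector for $h$. Couple the run with a second one, marked by tildes, in which $\zeta^0$ is replaced by its reflection $\zeta^0+\beta v$, where $\beta=-2\ip v{\zeta^0}$. All other random draws are shared. The two runs have the same law. By \eqref{eq:sphere} and the Paley--Zygmund inequality, $|\beta|\ge\sigma$ with probability at least $3/16$. It is therefore enough to show that the runs cannot both be calm when $|\beta|\ge\sigma$.

Suppose both are calm. For $t\ge1$ define
\[
y^t=\frac{\tilde x^t-x^t}{(1+\kappa)^{t-1}},\qquad
\pi^t=\frac{\tilde w^t-w^t}{(1+\kappa)^{t}},\qquad
\Pi^t=\sum_{1\le s<t}\pi^s .
\]
Then $y^1=-\beta v$. Subtracting the two copies of \eqref{eq:model} and using $\sum_{t\ge1}(1+\kappa)^{-t}\le p^3$, we get
\begin{equation}\label{eq:y}
y^t=y^1-H\Pi^t+o^t,\qquad\|o^t\|\le2p^3\tau .
\end{equation}
By \eqref{eq:local}, $\sum_{t\le\ell}\|\pi^t\|\le Z:=2p^{28}\sigma$. No coordinate of $A$ freezes in either run, so $\|y^{\ell+1}\|\le4p^4\sqrt p\,e^{-p/2}\le\tau$. Writing $\Pi=\Pi^{\ell+1}$, we conclude that
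\begin{equation}\label{eq:cancel}
y^1=H\Pi+o,\qquad\|o\|\le\omega:=3p^{-42}\sigma .
\end{equation}

The projection $\clip$ is firmly nonexpansive, so $\ip{y^t}{\pi^t}\ge\|\pi^t\|^2$. Let $S=\sum_{t=1}^\ell\|\pi^t\|^2$. We sum over $t$, using \eqref{eq:y} and
\[
\sum_{t=1}^\ell\ip{H\Pi^t}{\pi^t}=\frac12\ip{H\Pi}{\Pi}-\frac12\sum_{t=1}^\ell\ip{H\pi^t}{\pi^t}\ge\frac12\ip{H\Pi}{\Pi}-\frac S2 .
\]
This gives $S\le\ip{y^1}\Pi-\frac12\ip{H\Pi}\Pi+\frac S2+\omega Z$. By \eqref{eq:cancel} and $\|\Pi\|\le Z$, it follows that
\[
S\le\ip{y^1}{\Pi}+3\omega Z .
\]
Since $y^1$ is parallel to $v$, a second use of \eqref{eq:cancel} yields
\[
\ip{y^1}\Pi=\ip{y^1}v\ip v\Pi\le h\ip v\Pi^2+\omega Z\le\frac{\|\Pi\|^2}{2\ell}+\omega Z\le\frac S2+\omega Z .
\]
Hence $S\le8\omega Z$, and $\|\Pi\|^2\le\ell S\le48p^{-10}\sigma^2$. Now \eqref{eq:cancel} gives $|\beta|\le\|\Pi\|+\omega<\sigma$, as required.

\paragraph{Case 2: $h>1/(2\ell)$.}
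Now $I\preceq H^{-1}\preceq2\ell I$. For $x\in\R^A$ and $w=\clip(x)$, define
\[
b(x)=\kappa x-\nabla\hat f(w),\qquad V(x)=\ip{b(x)}{H^{-1}b(x)},\qquad
\Gamma(x)=\hat f(w)-\frac\kappa2\|w\|^2-\frac12V(x).
\]
We first show that the kinks of $\clip$ cancel in $\Gamma$. The Huber function $\varphi(x)=\ip xw-\frac12\|w\|^2$ has the $1$-Lipschitz gradient $\clip(x)$. The convex conjugate of the quadratic $\hat f$ on $\R^A$ satisfies
\[
\hat f^*(\kappa x)=\kappa\ip xw-\hat f(w)+\tfrac12V(x),\qquad
\nabla\hat f^*(\kappa x)=w+H^{-1}b(x).
\]
Therefore $\Gamma(x)=\kappa\varphi(x)-\hat f^*(\kappa x)$, which is a Toland dual of the local objective. Its gradient is $-\kappa H^{-1}b(x)$, and for all $x,y\in\R^A$,
\begin{equation}\label{eq:gamma}
\Gamma(x+y)\le\Gamma(x)-\kappa\ip{H^{-1}b(x)}y+\tfrac12\ip y{Ky},\qquad K:=\kappa I-\kappa^2H^{-1}.
\end{equation}
We have $K\preceq\kappa H^{-1}$, $\|K\|\le8\ell$, and
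\begin{equation}\label{eq:trace}
\frac\theta2\tr K=\frac{\theta\kappa k}2\Bigl(1-\frac{\kappa}{\hmean(H)}\Bigr)\le B .
\end{equation}

Write $b^t$, $V_t$ and $\Gamma_t$ for the values at $x^t$. Let $a^t=(\kappa H^{-1}-K)b^t$, so that
\[
\|a^t\|^2\le144\ell^2\|b^t\|^2\le144p^8V_t .
\]
These quantities are defined whether or not the epoch is calm, and they are determined before $\zeta^t$ is drawn. In a calm epoch, \eqref{eq:model} says that $x^{t+1}-x^t=b^t-\xi^t$ with $\xi^t=\zeta^t+r^t$. Then \eqref{eq:gamma} gives
\begin{align}
\Gamma_{t+1}-\Gamma_t&\le-\frac\kappa2V_t+\ip{a^t}{\xi^t}+\frac12\ip{\xi^t}{K\xi^t}\nonumber\\
&\le-\frac{3\kappa}8V_t+\ip{a^t}{\zeta^t}+\frac12\ip{\zeta^t}{K\zeta^t}+\frac{\sigma^2}N.\label{eq:step}
\end{align}
In the second line we used $\ip{a^t}{r^t}\le\frac\kappa8V_t+288p^{11}\tau^2$, and the fact that $r^t$ changes the quadratic term by at most $8\ell(\sqrt p\,\sigma\tau+\tau^2)$.

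We next bound the two random terms in \eqref{eq:step}, without conditioning on calmness. By \eqref{eq:sphere}, the process
\[
\exp\Bigl(\sum_{s<t}\bigl(\lambda\ip{a^s}{\zeta^s}-\lambda^2\sigma^2\|a^s\|^2/2\bigr)\Bigr)
\]
is a supermartingale. Take $\lambda=\kappa/(576p^8\sigma^2)$. By Ville's inequality, with probability at least $1-e^{-p}$,
\[
\sum_{s<t}\ip{a^s}{\zeta^s}\le\frac\kappa8\sum_{s<t}V_s+576p^{12}\sigma^2\qquad\text{for all }t\le N .
\]
The variables $\frac12\ip{\zeta^s}{K\zeta^s}$ are independent, have mean $\frac{\sigma^2}2\tr K$, and are at most $4p^5\sigma^2$ in magnitude. By Kolmogorov's inequality, with probability at least $1-16p^{-6}$, all their partial sums are within $p^{20}\sigma^2$ of their means. Let $\mathcal G$ be the intersection of these two events. It has probability at least $1-p^{-5}$.

Suppose that $\mathcal G$ holds and the epoch is calm. Summing \eqref{eq:step} gives
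\begin{equation}\label{eq:sum}
\Gamma_t-\Gamma_0\le\frac{t\sigma^2}2\tr K-\frac\kappa4\sum_{s<t}V_s+2p^{20}\sigma^2\qquad(t\le N).
\end{equation}
To return from $\Gamma$ to $F_\kappa$, we need a late time at which $V_t$ is under control. Put $U_t=\sigma^2+\frac\kappa4\sum_{s<t}V_s$. We claim that $V_t\le2U_t$ for some $t\in[N-\ell,N]$. If not, then $U_{t+1}\ge(1+\kappa/2)U_t$ throughout this range, so $V_N>2U_N\ge\sigma^2e^{p/4}$. But $\|x^N\|_\infty<2p^4$ and $\|\nabla\hat f(w^N)\|\le2p$, so $V_N\le2\ell\|b^N\|^2\le p^{14}$. This contradiction proves the claim.

At such a time $t$, \eqref{eq:sum} and $V_0\ge0$ give
\[
F_\kappa(w^t)-F_\kappa(w^0)\le\Gamma_t-\Gamma_0+\tfrac12V_t+\sigma^2\le\frac{t\sigma^2}2\tr K+(2p^{20}+2)\sigma^2 .
\]
By \eqref{eq:desc}, the remaining steps add at most $4p\ell\sigma^2$. Replacing $t$ by $N$ in the trace term costs at most $4p\ell^2\sigma^2$. Since $p^{20}\sigma^2=p^{-4}\theta$, we obtain from \eqref{eq:trace} that $\Phi_N-\Phi_0\le B+3p^{-4}\theta$.

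Together with \eqref{eq:notcalm}, this shows that $Y\le B+3p^{-4}\theta$ on all of $\mathcal G$. Outside $\mathcal G$ we have $Y\le4p\theta\le B+5p\theta$. Hence $\E[Y]\le B+8p^{-4}\theta\le B+p^{-3}\theta$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

We return to the original time labels. For $1\le j\le J$, let $k_j=|A_{jN}|$ and
\[
\Phi^{(j)}=F_{\bar\kappa_j}(w^{jN})+\sigma k_j .
\]
Applying \eqref{eq:desc} to epoch $0$ gives
\begin{equation}\label{eq:start}
\Phi^{(1)}\le f(w^0)+\bar\kappa_1d/8+4p\theta+\sigma d\le f(w^0)+p^{-2},
\end{equation}
and the same upper bound holds for $f(w^t)$ with $t\le N$. Let $Y_j$ be the truncated increment of epoch $j$, and let $\bar Y_j$ be its conditional mean given the earlier epochs. Since $R(w^{(j+1)N})\le k_j/8$,
\[
\Phi^{(j+1)}-\Phi^{(j)}\le(Y_j-\bar Y_j)+C_j,\qquad C_j:=\bar Y_j+(\bar\kappa_{j+1}-\bar\kappa_j)k_j/8 .
\]
The terms $Y_j-\bar Y_j$ are martingale differences with total variance at most $J(p^2\theta)^2=p^7\theta$. By Doob's inequality, all their partial sums are at most $p^{-2}$, except with probability $p^{11}\theta\le p^{-2}$. We work on this event. Let $J_1\le p/\theta$ be the first index with $\bar\kappa_{J_1}=2$.

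\paragraph{Increasing penalty.}
For $1\le j<J_1$ we have $\bar\kappa_{j+1}-\bar\kappa_j\le4\theta\bar\kappa_j$. If $k_j=0$, then $C_j=0$. Otherwise, Lemma~\ref{lem:epoch} and the monotonicity of $\psi$ in its second argument give
\[
C_j\le\frac{\theta\bar\kappa_j}2\,k_j\,\psi(\bar\kappa_j,\bar\nu_{k_j})+p^{-3}\theta
\le\frac{\theta\bar\kappa_j}2\sum_{k=1}^d\psi(\bar\kappa_j,\bar\nu_k)+p^{-3}\theta .
\]
The last step uses $\bar\nu_k\ge\bar\nu_{k_j}$ for $k\le k_j$, from Lemma~\ref{lem:mono}. These comparisons are pathwise, so it does not matter that $\bar\nu_k$ depends on the future.

Now $\theta\bar\kappa_j/2=(1+4\theta)(\bar\kappa_j-\bar\kappa_{j-1})/8$, and $\psi$ is nonincreasing in its first argument. Using $\int_0^\infty\psi(\kappa,\nu)\,d\kappa=2\nu$ and $\bar\nu_k\le1$, we find for every $j\le J_1$ that
\[
\sum_{1\le i<j}C_i\le\frac{1+4\theta}8\sum_{k=1}^d\int_0^\infty\psi(\kappa,\bar\nu_k)\,d\kappa+p^{-2}\le\frac14\sum_{k=1}^d\bar\nu_k+2p^{-2}.
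\]

\paragraph{Constant penalty.}
For $j\ge J_1$ we have $\bar\kappa_j=2$, and $\psi(2,\nu)=0$ for all $\nu\le1$. By Lemma~\ref{lem:epoch}, $C_j\le-\theta/2$ if $k_j\ge1$, and $C_j=0$ otherwise. Combining the two phases, for all $1\le j\le J$,
\begin{equation}\label{eq:final}
\Phi^{(j)}-\Phi^{(1)}\le\frac14\sum_{k=1}^d\bar\nu_k+3p^{-2}-\frac\theta2\,\#\{i:\ J_1\le i<j,\ k_i\ge1\}.
\end{equation}

During epoch $j$ we have $f(w^t)\le\Phi^{(j)}+4p\theta$ by \eqref{eq:desc}. So \eqref{eq:start} and \eqref{eq:final} prove part (b), with additive error at most $5p^{-2}\le1/p$.

For part (a), suppose that $A_T\ne\emptyset$. Then every $k_i$ is positive, and \eqref{eq:final} gives $\Phi^{(J)}-\Phi^{(1)}\le p/4+1-(p^3-p)/2$. On the other hand, $w^N$ and $w^T$ lie in the same cell, so
\[
\Phi^{(J)}-\Phi^{(1)}\ge f(w^T)-f(w^N)-1\ge-p^{3/2}-1 .
\]
This is a contradiction. Hence every weight is frozen at time $T$, and $w^T\in\cQ^d$. Including the sampling error, the failure probability is at most $2p^{-2}\le1/p$. Undoing the normalization completes the proof.\qed

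\section{Proofs for Section~\ref{sec:cons}}\label{app:cons}

\subsection{Proof of Corollary~\ref{cor}}

Let $H$ be the Hessian at any iterate, and suppose $H_A\succ0$ with $|A|=k$. We use the inequality $\ip v{H_A^{-1}v}\ge1/\ip v{H_Av}$ for unit vectors $v$.

(a) Order the bounds so that $D_1\ge\cdots\ge D_d$. Since $(H_A^{-1})_{ii}\ge1/D_i$, we have $\bar\nu_k\le k/\sum_{i\le k}D_i^{-1}$. The inequality of \citet{knopp} states that $\sum_k\bigl(k/\sum_{i\le k}D_i^{-1}\bigr)\le2\sum_iD_i$ for positive numbers $D_i$.

(b) By eigenvalue interlacing, $H_A\succ0$ forces $k\le r$. So $\bar\nu_k=0$ for $k>r$, and $\bar\nu_k\le D$ for all $k$ by Lemma~\ref{lem:mono}.

(c) Let $r=\lfloor k/2\rfloor$, and let $v_1,\dots,v_d$ be the given eigenbasis in decreasing order of eigenvalue. The matrix $S=\sum_{j>r}h_jv_jv_j^\top$ is positive semidefinite, with diagonal entries at most $s=\frac\mu d\sum_{j>r}h_j$. Choose orthonormal vectors $y_1,\dots,y_{k-r}$ supported on $A$ and orthogonal to $v_1,\dots,v_r$. Then
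\[
\sum_i\ip{y_i}{Hy_i}\le\sum_i\ip{y_i}{Sy_i}\le\tr S_A\le ks,
\qquad\text{so}\qquad
\tr(H_A^{-1})\ge\sum_i\frac1{\ip{y_i}{Hy_i}}\ge\frac{(k-r)^2}{ks}.
\]
Thus $\bar\nu_k\le\frac{4\mu}d\sum_{j>\lfloor k/2\rfloor}h_j$. Each $h_j$ appears for fewer than $2j$ values of $k$, so $\sum_k\bar\nu_k\le\frac{8\mu}d\sum_jjh_j$.

(d) Let $\bar f=\max_{t\le T}f(w^t)$ and $s=\beta(2\bar f)^{1/2}$. If $X$ is the Jacobian of $\hat y$, then $H\preceq X^\top X+sI$. Hence $\bar\nu_k\le D+s$ for all $k$. If $k>2n$, then at least $k/2$ eigenvalues of $H_A$ are at most $s$, so $\bar\nu_k\le2s$. Therefore $\sum_k\bar\nu_k\le2nD+2ds$. Theorem~\ref{thm:main}(b) holds for all $t$, so
\[
\bar f\le f(w^0)+\epsilon+\tfrac12nD\delta^2+\tfrac12\beta d\delta^2(2\bar f)^{1/2}
\le f(w^0)+\epsilon+\tfrac12nD\delta^2+\tfrac12\bar f+\tfrac14\beta^2d^2\delta^4 .
\]
Rearranging proves the claim.\qed

\subsection{Proof of Proposition~\ref{prop:lower}}

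The second inequality follows from $\sum_{k\le d}1/k\le1+\ln d$. The first is trivial if $\nu_1(H)=0$. Otherwise, choose $k$ and $A$ attaining $\max_kk\nu_k(H)$, so that $H_A\succ0$.

Let $\varrho$ be the covering radius of $(q_0+\delta\mathbf Z)^A$ in the norm $\|y\|_{H_A}=\ip y{H_Ay}^{1/2}$. A ball of radius $\varrho$ in this norm has volume at least $\delta^k$, and the Euclidean unit ball in $\R^k$ has volume at most $(2\pi e/k)^{k/2}$. Hence
\[
\varrho^2\ge\frac{\delta^2k}{2\pi e}\det(H_A)^{1/k}\ge\frac{\delta^2k}{2\pi e}\,\nu_k(H),
\]
because the geometric mean is at least the harmonic mean. By periodicity, some $w^0_A\in[q_0,q_1]^A$ is at distance $\varrho$ from this translated lattice. Set $w^0_i=q_0$ for $i\notin A$, and define
\[
f(w)=\tfrac12\ip{w-w^0}{H(w-w^0)}+C\sum_{i\notin A}(w_i-q_0).
\]
On $\cW$, the quadratic terms involving coordinates outside $A$ are bounded in magnitude by a constant times $\sum_{i\notin A}(w_i-q_0)$. For large $C$ we therefore have $f(w)\ge\frac12\|w_A-w_A^0\|_{H_A}^2$ on $\cW$. So $w^0$ is a minimizer with $f(w^0)=0$, and $f\ge\varrho^2/2$ on $\cQ^d$.\qed

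\subsection{Proof of Proposition~\ref{prop:ste}}

For $a\in\{\pm1\}^d$, let $f_a(w)=\phi(\ip aw)$ with exact gradients, where
\[
\phi(x)=|x|-\frac{\sin(\pi|x|)}\pi\ge0,\qquad
\phi'(x)=\mathrm{sgn}(x)(1-\cos\pi x),\qquad
\phi''(x)=\pi\sin(\pi|x|).
\]
Assumption~\ref{ass} holds with $G=2\sqrt d$, $L=\pi d$ and $M=\pi^2d^{3/2}$. The Hessian has rank at most one and diagonal entries at most $\pi$. Since $\delta=2$, Corollary~\ref{cor}(b) gives $f_a(w^T)\le\pi+4\pi d/p$. This is at most $4$ for an integer $p\ge\max\{p_0,15d\}$, which proves (a).

For $w\in\{\pm1\}^d\cup\{0\}$, the number $\ip aw$ is an even integer. At these points $\nabla f_a(w)=0$, $\nabla^2f_a(w)=0$ and $f_a(w)=|\ip aw|$. Let $a$ be uniformly random. The output $\hat w$ of a method as in (b) is then independent of $a$, so $S=\ip a{\hat w}$ is distributed as a sum of $d$ independent signs. By H\"older's inequality,
\[
\E f_a(\hat w)=\E|S|\ge\frac{(\E S^2)^{3/2}}{(\E S^4)^{1/2}}\ge\sqrt{d/3}.
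\]
Some $a$ attains at least this average.\qed

\end{document}
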